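\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Intersection Property Holds for Sequential Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential tests for counts are often calibrated as if the data were Gaussian,
and one would like to know what this does to the significance level. For a
single look at the data the answer is the intersection property of
Harremo\"es and Tusn\'ady: the Gaussian tail at the signed root of information
divergence lies between two consecutive binomial tails. We prove an
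intersection property for any number of looks. The probability that a
Bernoulli or Poisson process exceeds a boundary is at most a crossing
probability of Brownian motion, and the probability that it reaches the
boundary is at least such a probability. The two Brownian probabilities have
the same critical values but measure time by different counts. The boundary
only has to satisfy a monotonicity condition. There are no error terms, and the
inequalities hold for all sample sizes and all levels. In particular the usual
one-sided Gaussian sequential tests can be applied to Bernoulli, Poisson and
exponential data without exceeding their Gaussian level.
\end{abstract}

\section{Choice of boundary}

We consider the problem of testing a success probability $p$ while the
observations arrive. Let $S_n$ be the number of successes and $F_n=n-S_n$ the
number of failures in the first $n$ of a sequence of independent trials. The
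data are inspected at sample sizes $n_1<\dots<n_K$, called \emph{looks}, and
the hypothesis is rejected as soon as $S_{n_j}$ exceeds a critical count
$m_j$. The significance level is the probability that this boundary is crossed.

For Gaussian data the choice of boundary is well understood. The standardized
sum at time $t$ is compared with a critical value $b(t)$, which may be constant
\cite{Pocock}, proportional to $t^{-1/2}$ \cite{OBF}, a power in between
\cite{WT}, or slowly increasing \cite{Robbins}. It is common to use the same
critical values for other types of data \cite{Pocock,JT}. This practice rests
on limit theorems \cite{Siegmund,Hu,MWS} or on approximations with error terms
\cite{KMT,AB}, and neither guarantees the level at a given sample size. A
finite design can be calibrated by exact calculation, as is done in vaccine
surveillance \cite{Kulldorff}, but the calculation has to be repeated for each
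design and each value of the parameter.

Inequalities that are valid for all sample sizes have been obtained by covering
the boundary with lines or by mixing likelihood ratios
\cite{Robbins,Lorden,Garivier,Howard,KK,Shin}. These methods apply to large
classes of distributions, but they do not in general reproduce the Gaussian
level. For a constant critical value $z$ on an interval $[t_0,t_1]$ the bounds
in \cite{Garivier,Shin} are of order $z^2e^{-z^2/2}$, whereas a standard
Brownian motion $W$ satisfies \cite{Pickands}
\begin{equation}
P\Big(\sup_{t_0\le t\le t_1}\frac{W(t)}{t^{1/2}}>z\Big)\sim
\frac{ze^{-z^2/2}}{2(2\pi)^{1/2}}\ln\frac{t_1}{t_0},\qquad z\to\infty .
\label{pickands}
\end{equation}

For one look much more is known. Harremo\"es and Tusn\'ady \cite{HT} studied
the signed root $G$ of twice the information divergence and conjectured the
\emph{intersection property}
\begin{equation}
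P(S_n>m)\le\Phi(-G(m))\le P(S_n\ge m), \label{one}
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. They treated the
Poisson case, and they proved that the $G$-transform of a Gamma variable is
stochastically smaller than a standard Gaussian. The binomial case goes back to
Alfers and Dinges \cite{AD} and was given a complete proof by Zubkov and Serov
\cite{ZS}. Harremo\"es \cite{H16} refined it by comparing negative binomial
distributions with Gamma distributions.

These results concern one random variable at a time, while the level of a
sequential test depends on the joint distribution at all looks. Here we prove
the corresponding inequalities for crossing probabilities. The route from
counts through Gamma variables to Gaussian variables is taken from
\cite{HT,H16}, and the plan of differentiating a probability along an
interpolation is that of Slepian \cite{Slepian}. The new step is
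Lemma~\ref{scaling}, which determines the sign of the derivative. The results
for one look are not used, and they come out as the case $K=1$.

\begin{notation}
Throughout, $0<p<1$, $q=1-p$ and $\lambda=p/q$. The index $j$ runs over
$1,\dots,K$. For positive times $t=(t_j)$ and real critical values $b=(b_j)$
we write
\[
\Psi(t;b)=P\big(\exists j:\ W(t_j)\ge b_jt_j^{1/2}\big)
\]
for the level of the Gaussian test. It is continuous in $(t,b)$, and it does
not change if all times are multiplied by the same number. We call $t$ the
\emph{clock}.
\end{notation}

\section{The $G$-transform and its crossing probabilities}

Let $d(x,y)=x\ln(x/y)-x+y$ be the information divergence between the Poisson
distributions with means $x\ge0$ and $y>0$. We need three instances of the
$G$-transform from \cite{HT}.

\begin{definition}
For $m$ successes and $\ell$ failures, with $n=m+\ell$, put
\[
G_p(m,\ell)=\sgn(m-np)\,\big(2d(m,np)+2d(\ell,nq)\big)^{1/2}.
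\]
For a Poisson count $m$ with mean $t$, and for a value $t$ of a Gamma variable
with shape $a$ and scale 1, put
\[
G_{Po}(m,t)=\sgn(m-t)\,\big(2d(m,t)\big)^{1/2},\qquad
G_\Gamma(t,a)=-G_{Po}(a,t).
\]
\end{definition}

The arguments need not be integers. Each of the three functions is homogeneous
of degree $1/2$. For a fixed positive second argument each is continuous and
strictly increasing in the first, with limit $\infty$. Furthermore
$G_\Gamma(\cdot,a)$ maps $(0,\infty)$ onto $\mathbb{R}$, and
$G_p(m,\ell)=-G_q(\ell,m)$.

\begin{theorem}[The sequential intersection property]\label{main}
Let $n_1<\dots<n_K$ be positive integers, and let $m_j\in[0,n_j]$ be real
numbers such that $m_j/n_j$ is nonincreasing. Put $\ell_j=n_j-m_j$ and
$b_j=G_p(m_j,\ell_j)$. If $\ell_1>0$, then
\begin{equation}
P(\exists j:\ S_{n_j}\ge m_j+1)\le\Psi(\ell;b). \label{binup}
\end{equation}
If $0<m_1\le\dots\le m_K$, then
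\begin{equation}
\Psi(m;b)\le P(\exists j:\ S_{n_j}>m_j-1). \label{binlow}
\end{equation}
\end{theorem}

For integers $m_j$ the two events are that the boundary is exceeded and that it
is reached. For $K=1$ the clock plays no role, and we get (\ref{one}). The
condition on $m_j/n_j$ says that a frequency that is significant at one look is
also significant at later looks. Lower boundaries are covered by interchanging
successes and failures.

\begin{theorem}\label{poisson}
Let $N$ be a Poisson process with intensity 1, let $0<t_1<\dots<t_K$ and
$m_j\ge0$, and put $b_j=G_{Po}(m_j,t_j)$. If $m_j/t_j$ is nonincreasing, then
\begin{equation}
P(\exists j:\ N(t_j)\ge m_j+1)\le\Psi(t;b),\qquad
\Psi(m;b)\le P(\exists j:\ N(t_j)>m_j-1). \label{poup}
\end{equation}
If $m_j/t_j$ is nondecreasing, then
\begin{equation}
P(\exists j:\ N(t_j)\le m_j-1)\le\Psi(m;-b),\qquad
\Psi(t;-b)\le P(\exists j:\ N(t_j)<m_j+1). \label{podown}
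\end{equation}
In the two inequalities with clock $m$ we assume that $0<m_1\le\dots\le m_K$.
\end{theorem}

In applications one starts from the Gaussian test. Let $\Gamma$ denote a Gamma
process, i.e.\ an increasing process with $\Gamma(0)=0$ and independent
increments, where an increment over an interval of length $a$ is Gamma
distributed with shape $a$ and scale 1. At integer times it is a sum of
exponential variables, and $2\Gamma(n/2)$ is a sum of $n$ squared standard
Gaussian variables.

\begin{corollary}\label{transfer}
Let $\mathcal{T}\subset(0,\infty)$ be finite or countable, let $b(t)/t^{1/2}$
be nonincreasing on $\mathcal{T}$, and put
$\alpha=P(\exists t\in\mathcal{T}:W(t)\ge b(t)t^{1/2})$. Then each of the
following events has probability at most $\alpha$.
\begin{enumerate}
\item $G_\Gamma(\Gamma(t),t)\ge b(t)$ for some $t\in\mathcal{T}$.
\item $G_{Po}(N(t)-1,t)\ge b(t)$ for some $t\in\mathcal{T}$ with $N(t)\ge1$.
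\item $G_p(S_n-1,F_n+1)\ge b(F_n+1)$ for some $n$ with $S_n\ge1$ and
$F_n+1\in\mathcal{T}$.
\end{enumerate}
\end{corollary}

Thus, for binary data, one changes one success into a failure, computes $G$,
and lets the failures measure time. The same function $b$ works for all $p$, so
the values of $p$ that are not rejected form a confidence sequence with
coverage at least $1-\alpha$. The condition on $b$ also appears in \cite{Shin}.
It holds whenever $b(t)t^{1/2}$ is nonnegative and concave on $(0,\infty)$,
which includes the boundaries of \cite{Pocock,OBF,WT} with any schedule of
looks. For instance, the reflection principle gives for all $p$ and all $r,z>0$
\[
P\Big(\exists n:\ S_n\ge1,\ F_n+1\le r,\
G_p(S_n-1,F_n+1)\ge z\Big(\frac{r}{F_n+1}\Big)^{1/2}\Big)\le2\Phi(-z).
\]

The inequalities cannot be improved by a constant factor. Indeed, fix
$t_1<\dots<t_K$ and $b$ with $b_j/t_j^{1/2}$ strictly decreasing, take
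$n_j=\lfloor st_j\rfloor$, and determine $m_j$ from $b_j$. By the central limit
theorem both sides of (\ref{binup}) and (\ref{binlow}) tend to $\Psi(t;b)$ as
$s\to\infty$.

\section{From counts to waiting times}

The results above follow from two theorems on waiting times. For $K=1$ the
first is the theorem on Gamma distributions in \cite{HT}, and the second
corresponds to a comparison of negative binomial and Gamma distributions in
\cite{H16}. Both are proved in Section~\ref{secmono}.

\begin{theorem}\label{gamma}
Let $0<a_1\le\dots\le a_K$, $t_j>0$ and $b_j=G_\Gamma(t_j,a_j)$. Then
\begin{align}
P(\exists j:\ \Gamma(a_j)\ge t_j)&\le\Psi(a;b)
&&\text{if $t_j/a_j$ is nonincreasing,}\label{g1}\\
P(\exists j:\ \Gamma(a_j)\le t_j)&\ge\Psi(a;-b)
&&\text{if $t_j/a_j$ is nondecreasing.}\label{g2}
\end{align}
\end{theorem}

\begin{theorem}\label{beta}
Let $A$ and $\Gamma$ be independent Gamma processes. Let
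$0<a_1\le\dots\le a_K$ and $c_j\ge0$, and define $t_j$ by
$G_\Gamma(t_j,a_j)=G_p(c_j,a_j)$. Then
\begin{align}
P(\exists j:\ \lambda A(a_j)\ge\Gamma(c_j+1))&\le P(\exists j:\ A(a_j)\ge t_j)
&&\text{if $c_j/a_j$ is nonincreasing,}\label{b1}\\
P(\exists j:\ \lambda A(a_j)\le\Gamma(c_j+1))&\ge P(\exists j:\ A(a_j)\le t_j)
&&\text{if $c_j/a_j$ is nondecreasing.}\label{b2}
\end{align}
\end{theorem}

By homogeneity $G_\Gamma(t_j/a_j,1)=G_p(c_j/a_j,1)$, so the ratios $t_j/a_j$
are ordered in the same way as the ratios $c_j/a_j$. The two theorems can
therefore be combined. With $b_j=G_p(c_j,a_j)$ we get
\begin{align}
P(\exists j:\ \lambda A(a_j)\ge\Gamma(c_j+1))&\le\Psi(a;b)
&&\text{if $c_j/a_j$ is nonincreasing,}\label{U}\\
P(\exists j:\ \lambda A(a_j)\le\Gamma(c_j+1))&\ge\Psi(a;-b)
&&\text{if $c_j/a_j$ is nondecreasing.}\label{L}
\end{align}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Place successes at the times $\Gamma(i)/p$ and failures at the times $A(i)/q$,
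$i=1,2,\dots$. These are independent Poisson processes with intensities $p$ and
$q$, so in chronological order the points form a Bernoulli sequence. The first
$n$ trials precede both the next success and the next failure. Hence
\begin{equation}
\Gamma(S_n)<\lambda A(F_n+1),\qquad\lambda A(F_n)<\Gamma(S_n+1).\label{embed}
\end{equation}
If $S_{n_j}\ge m_j+1$, then $F_{n_j}+1\le\ell_j$, and (\ref{embed}) gives
$\Gamma(m_j+1)<\lambda A(\ell_j)$. The sequence $\ell_j=n_j(1-m_j/n_j)$ is
increasing and $m_j/\ell_j$ is nonincreasing, so (\ref{binup}) follows from
(\ref{U}) with $(c_j,a_j)=(m_j,\ell_j)$.

Next use (\ref{L}) with $(c_j,a_j)=(\ell_j,m_j)$, interchanging $p$ with $q$
and $A$ with $\Gamma$. Since $-G_q(\ell_j,m_j)=b_j$, this gives
\[
P(\exists j:\ \Gamma(m_j)\le\lambda A(\ell_j+1))\ge\Psi(m;b).
\]
If $S_{n_j}\le m_j-1$, then $F_{n_j}\ge\ell_j+1$, and (\ref{embed}) gives
$\lambda A(\ell_j+1)<\Gamma(m_j)$. This proves (\ref{binlow}).
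\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{poisson}]
Let $N$ have its points at $\Gamma(1),\Gamma(2),\dots$, so that
$\Gamma(N(t))\le t<\Gamma(N(t)+1)$. Then $N(t_j)\le m_j-1$ implies
$\Gamma(m_j)>t_j$. The two inequalities with clock $m$ therefore follow from
Theorem~\ref{gamma} with $a_j=m_j$.

For the other two, take $c_j=m_j$ and $a_j=t_j/\lambda$ in (\ref{U}) and
(\ref{L}), and let $p\to0$. Then $\lambda A(a_j)\to t_j$ in probability and
$G_p(m_j,a_j)\to G_{Po}(m_j,t_j)$. Under the respective hypotheses we obtain
\[
P(\exists j:\ \Gamma(m_j+1)\le t_j)\le\Psi(t;b),\qquad
P(\exists j:\ \Gamma(m_j+1)>t_j)\ge\Psi(t;-b).
\]
It remains to note that $N(t_j)\ge m_j+1$ implies $\Gamma(m_j+1)\le t_j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{transfer}]
By monotone convergence we may take $\mathcal{T}=\{a_1<\dots<a_K\}$. With $G$
equal to the relevant transform, let $c_j$ be the least first argument for
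which $G(c_j,a_j)\ge b(a_j)$. By homogeneity $c_j/a_j$ is nonincreasing, and
the Gaussian test with critical values $G(c_j,a_j)$ has level at most $\alpha$.
The first event is now covered by (\ref{g1}) and the second by (\ref{poup}).
The third implies that $S_n\ge c_j+1$ and $F_n+1=a_j$ for some $n$ and $j$, so
it is covered by (\ref{embed}) and (\ref{U}).
\end{IEEEproof}

\section{A monotonicity property}\label{secmono}

We shall let the shape parameters of $\Gamma$ tend to infinity while the
$G$-transform at each look is kept fixed, and show that the crossing
probability is monotone along the way.

Let $0<C_1<\dots<C_K$ and $\Gamma_j=\Gamma(C_j)$. We consider thresholds $T_j$
of two kinds.
\begin{itemize}
\item[(i)] The $T_j$ are positive constants.
\item[(ii)] $T_j=\lambda A(a_j)$, where $A$ is a Gamma process independent of
$\Gamma$ and $0<a_1<\dots<a_K$. Here we assume $C_1>1$.
\end{itemize}
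In both cases the gaps $g_j=T_j-\Gamma_j$ have independent increments, and each
gap has a density that is bounded near 0. Fix a sign $\eps\in\{1,-1\}$ and put
\[
\Pi(\rho,C)=P\big(\eps(\rho_jT_j-\Gamma_j)>0\text{ for all }j\big),
\qquad\rho\in(0,\infty)^K.
\]
At $\rho=\mathbf{1}=(1,\dots,1)$ this is the probability that no crossing
occurs. For $y,h>0$ define the events
\begin{align*}
B_j(y)&=\{\eps g_i>0\text{ for }i<j,\quad 0<g_j<y,\quad
\eps(g_i-y)>0\text{ for }i>j\},\\
I_j&=\{0<g_j<h\Gamma_j\},\qquad
O_j=\{\eps g_i>0\text{ for all }i\ne j\}.
\end{align*}
On $B_j(y)$ it is decisive for the crossing whether an extra jump of size $y$
is inserted in $\Gamma$ just before or just after look $j$. We shall use the
classical fact that independent Gamma variables with scale 1, when divided by
their sum, are independent of the sum.

\begin{lemma}\label{deriv}
The function $\Pi$ is differentiable, and at $\rho=\mathbf{1}$ we have
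$\partial\Pi/\partial\rho_j=\eps\pi_j$ and
$\partial\Pi/\partial C_j=-\eps\beta_j$, where
\[
\pi_j=\lim_{h\downarrow0}\frac{P(I_j\cap O_j)}{h},\qquad
\beta_j=\int_0^\infty P(B_j(y))\frac{e^{-y}}{y}\dd y .
\]
As $h\downarrow0$ we have $P(I_j)=O(h)$ and $P(I_i\cap I_j)=o(h)$ for $i\ne j$,
and conditionally on $I_j$ the gap $g_j$ tends to 0 in probability.
\end{lemma}

\begin{IEEEproof}
The ratio $V_j=\Gamma_j/T_j$ has a density $f_j(v)$ that is continuous in
$(v,C)$ for $v>0$. Given $V_j=v$ we have
\[
V_i=v\,\frac{\Gamma_i}{\Gamma_j}\,\frac{T_j}{T_i}\quad(i<j),\qquad
V_i=\frac{vT_j+(\Gamma_i-\Gamma_j)}{T_j+(T_i-T_j)}\quad(i>j).
\]
In case (ii), $T_j=\lambda Z/(1+\lambda v)$ with $Z=\Gamma_j+A(a_j)$. The
variable $Z$, the two ratios in the first formula and the two increments in the
second are jointly independent of $V_j$. Hence the conditional distribution of
$(V_i)_{i\ne j}$ is weakly continuous in $(v,C)$, and its coordinates have no
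atoms. It follows that
\[
\frac{\partial\Pi}{\partial\rho_j}=\eps f_j(\rho_j)\,
P\big(\eps(\rho_i-V_i)>0\text{ for all }i\ne j\mid V_j=\rho_j\big),
\]
which is continuous in $(\rho,C)$. Since $I_j=\{(1+h)^{-1}<V_j<1\}$, the same
description gives the formula for $\pi_j$ and the last three assertions.

For fixed $\rho$ the function $\Pi$ is smooth in $C$, because the distributions
of the increments form an exponential family in the shapes
$\Delta_j=C_j-C_{j-1}$, where $C_0=0$. Thus $\Pi$ is differentiable. Put
\[
\Pi_j(y)=P\big(\eps g_i>0\text{ for }i<j,\ \eps(g_i-y)>0\text{ for }i\ge j\big),
\qquad\Pi_{K+1}(y)=\Pi(\mathbf{1},C).
\]
Increasing $\Delta_j$ by $\delta$ amounts to adding one independent Gamma
variable with shape $\delta$ to each of $\Gamma_j,\dots,\Gamma_K$. Its density
is $\delta(1+o(1))y^{\delta-1}e^{-y}$ as $\delta\downarrow0$. Since
$\Pi_j(y)-\Pi=O(y)$, dominated convergence gives
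\[
\frac{\partial\Pi}{\partial\Delta_j}
=\int_0^\infty(\Pi_j(y)-\Pi)\frac{e^{-y}}{y}\dd y .
\]
An increase of $C_j$ increases $\Delta_j$ and, if $j<K$, decreases
$\Delta_{j+1}$. Finally $\Pi_j(y)-\Pi_{j+1}(y)=-\eps P(B_j(y))$.
\end{IEEEproof}

The next lemma relates the events $B_j(y)$ to the numbers $\pi_j$. With the
same test function at all looks it is an identity. We shall need a different
test function at each look, and the point is that the resulting error has a
known sign.

\begin{lemma}\label{scaling}
Let $w_1,\dots,w_K$ be positive, decreasing, integrable and continuously
differentiable functions on $(0,\infty)$. Put
$\bar w_j(x)=\int_x^\infty w_j(y)\dd y$ and
\[
J_j=\int_0^\infty\E\big[(C_j-\Gamma_j)w_j(y)-\Gamma_jw_j'(y);\,B_j(y)\big]\dd y .
\]
If $\eps\bar w_j(x)$ is nonincreasing in $j$ for every $x\ge0$, then
\begin{equation}
\sum_jJ_j\le\sum_j\bar w_j(0)\,\pi_j .\label{key}
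\end{equation}
If it is nondecreasing in $j$ for every $x\ge0$, the reverse inequality holds.
\end{lemma}

\begin{IEEEproof}
For $x,z>0$ put
\[
H_j(z)=P\big(\eps(g_i-g_j-z)>0\text{ for }i>j\big),\qquad
U_j(x)=\int_0^\infty w_j(x+z)H_j(z)\dd z .
\]
Then $0\le U_j\le\bar w_j(0)$ and $0\le-U_j'\le w_j$. Let
$D_j=\{g_j>0,\ \eps g_i>0\text{ for }i<j\}$. The substitution $y=g_j+z$ and the
independence of the increments give
\begin{equation}
J_j=\E\big[(C_j-\Gamma_j)U_j(g_j)-\Gamma_jU_j'(g_j);\,D_j\big].\label{Jform}
\end{equation}
All terms are integrable. Indeed, $\Gamma_j<T_j$ on $D_j$, and
$\E[T_jw_j(g_j);g_j>0]$ is finite: in case (i) the density of $g_j$ is bounded
near 0, and in case (ii) $\Gamma_j$ has a bounded density and is independent
of $T_j$.

Let $D_j^h$ be defined like $D_j$, but with each $g_i$ replaced by
$T_i-(1+h)\Gamma_i$. We compute the right derivative at $h=0$ of
\[
Q(h)=\sum_j\E[U_j(g_j);\,D_j^h]
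\]
in two ways.

\emph{Change of measure.} The distribution of $(1+h)(\Gamma_1,\dots,\Gamma_j)$
has density $(1+h)^{-C_j}e^{hx_j/(1+h)}$ with respect to that of
$(\Gamma_1,\dots,\Gamma_j)$. Therefore
\[
Q(h)=\sum_j\E\Big[(1+h)^{-C_j}e^{h\Gamma_j/(1+h)}\,
U_j\Big(g_j+\frac{h\Gamma_j}{1+h}\Big);\,D_j\Big].
\]
For $h\le1$ the difference quotients of the $j$th integrand are bounded by a
constant times $(1+\Gamma_j)e^{\Gamma_j/2}+\Gamma_jw_j(g_j)$. By dominated
convergence and (\ref{Jform}),
\begin{equation}
\lim_{h\downarrow0}\frac{Q(0)-Q(h)}{h}=\sum_jJ_j .\label{Qprime}
\end{equation}

\emph{Comparison of paths.} We also have $Q(h)=\E R_h$, where
\[
R_h=\sum_j1_{D_j^h}\int_{g_j}^\infty w_j(y)\,
1\{\eps(g_i-y)>0\text{ for }i>j\}\dd y .
\]
This variable is bounded by $\sum_j\bar w_j(0)$. The change from $0$ to $h$
alters the sign of the $i$th gap exactly on $I_i$, up to a null set. Hence
$R_h=R_0$ if none of the events $I_i$ occurs. By Lemma~\ref{deriv}, two or more
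of them occur with probability $o(h)$. Suppose that $I_i$ is the only one that
occurs, and put $\eta=\sum_j\int_0^{g_i}w_j(y)\dd y$. We claim that
\begin{equation}
R_0-R_h\le\bar w_i(0)1_{O_i}+\eta,\qquad\text{respectively}\qquad
R_0-R_h\ge\bar w_i(0)1_{O_i}-\eta, \label{path}
\end{equation}
under the first, respectively the second, hypothesis of the lemma.

Let $\eps=-1$. Then $R_0=\bar w_\sigma(\max_{j\ge\sigma}g_j)$, where $\sigma$
is the first index with a positive gap. If $\sigma<i$, then $O_i$ fails and
$R_h=R_0$. If $g_i$ is the only positive gap, then $O_i$ holds and
$R_0-R_h=\bar w_i(g_i)$, which is within $\eta$ of $\bar w_i(0)$. In the
remaining case $\sigma=i$, there is a next index $k$ with $g_k>0$, and $O_i$
fails. With $M=\max_{j\ge k}g_j$ we then have
\[
R_0-R_h=\bar w_i(\max\{g_i,M\})-\bar w_k(M).
\]
This is within $\eta$ of $\bar w_i(M)-\bar w_k(M)$, which is nonpositive under
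the first hypothesis and nonnegative under the second.

Let $\eps=1$. If some gap is negative, then $O_i$ fails and $R_0=R_h=0$.
Otherwise $O_i$ holds. In that case $R_0$ is the integral of $w_{\tau(y)}(y)$
over $y>\min_jg_j$, where $\tau(y)$ is the last index $j$ with $g_j<y$, and
$R_h$ is the part of this integral where $\tau(y)<i$. As $\tau(y)\ge i$ for
$y>g_i$, the difference $R_0-R_h$ exceeds
\[
\int_{g_i}^\infty w_{\tau(y)}(y)\dd y
=\bar w_i(g_i)+\sum_{j>i}\big(\bar w_j(x_j)-\bar w_{j-1}(x_j)\big),
\qquad x_j=\max\Big\{g_i,\min_{k\ge j}g_k\Big\},
\]
by an amount between 0 and $\eta$. The equality holds because $\tau(y)\ge j$
exactly when $y>\min_{k\ge j}g_k$. The last sum is nonpositive under the first
hypothesis and nonnegative under the second, and
$\bar w_i(0)-\eta\le\bar w_i(g_i)\le\bar w_i(0)$. This proves (\ref{path}).

By Lemma~\ref{deriv}, $\E[\eta;I_i]=o(h)$ and
$P(I_i\cap O_i)=h\pi_i+o(h)$. We take expectations in (\ref{path}), sum over
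$i$ and use (\ref{Qprime}).
\end{IEEEproof}

We now choose the test functions. For $\mu>0$ put
\[
\omega_\mu(y)=\int_0^\infty\frac{e^{-vy}}{\mu+v}\dd v,\qquad
\Omega_\mu(x)=\int_x^\infty e^{-y}\omega_\mu(y)\dd y,\qquad
L(\mu)=\frac{\mu-1}{\ln\mu},
\]
with $L(1)=1$. The function $\omega_\mu$ is positive and decreasing, and it
satisfies
\begin{equation}
\mu\omega_\mu(y)-\omega_\mu'(y)=\frac1y .\label{ode}
\end{equation}
The right-hand side is the factor that appears in $\beta_j$. Note also that if
$w_j(y)=e^{-y}\omega(y)$, then the integrand in $J_j$ equals
$e^{-y}(C_j\omega(y)-\Gamma_j\omega'(y))$.

\begin{lemma}\label{test}
We have $\Omega_\mu(0)=1/L(\mu)$. For each $x\ge0$ the function
$\mu\mapsto\mu\Omega_\mu(x)$ is nondecreasing and the function
$\mu\mapsto L(\mu)\Omega_\mu(x)$ is nonincreasing.
\end{lemma}

\begin{IEEEproof}
The first two assertions follow from
\[
\Omega_\mu(x)=\int_0^\infty\frac{e^{-(1+v)x}}{(1+v)(\mu+v)}\dd v ,
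\]
because $\mu/(\mu+v)$ increases with $\mu$. Next, $L(\mu)\Omega_\mu(x)$ is the
mean of the nonincreasing function $v\mapsto e^{-(1+v)x}$ under the probability
density proportional to $1/((1+v)(\mu+v))$. For $\mu<\nu$ the ratio
$(\mu+v)/(\nu+v)$ increases with $v$, so these distributions increase
stochastically with $\mu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{gamma}]
Both sides are continuous in $(a,t)$. After multiplying $(a_j,t_j)$ by
$1+j\delta$ with $\delta$ small, we may therefore assume that the $a_j$ are
strictly increasing. Take $\eps=1$ for (\ref{g1}) and $\eps=-1$ for (\ref{g2}),
so that $\eps a_j/t_j$ is nondecreasing.

For $s\ge0$ use case (i) with $C_j=e^sa_j$ and with $T_j$ determined by
$G_\Gamma(T_j,C_j)=b_j$. Let $\Pi(s)$ be the probability of no crossing, and
put $\mu_j=C_j/T_j$. The function $\gamma=G_\Gamma(\cdot,1)$ is smooth with a
positive derivative, $\gamma(1)=0$, $\gamma'(1)=1$, and
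\[
\gamma(1/\mu_j)=e^{-s/2}\gamma(t_j/a_j).
\]
Hence $\eps\mu_j$ is nondecreasing in $j$ for every $s$. Moreover
$T_j=C_j+b_jC_j^{1/2}+O(1)$ as $s\to\infty$, so the central limit theorem gives
$1-\Pi(s)\to\Psi(a;\eps b)$. It suffices to prove that $\eps\Pi'(s)\le0$.

Differentiating the equation $d(C_j,T_j)=b_j^2/2$ we get
$T_j'/T_j=\mu_j/L(\mu_j)$. By Lemma~\ref{deriv},
\[
\eps\Pi'(s)=\sum_j\frac{\mu_j}{L(\mu_j)}\pi_j-\sum_jC_j\beta_j .
\]
Take $w_j(y)=\mu_je^{-y}\omega_{\mu_j}(y)$. By Lemma~\ref{test},
$\bar w_j(0)=\mu_j/L(\mu_j)$ and $\eps\bar w_j$ is nondecreasing in $j$. So
Lemma~\ref{scaling} shows that the first sum is at most $\sum_jJ_j$. On
$B_j(y)$ we have $\Gamma_j<T_j$, and since $\omega_{\mu_j}'<0$, Equation
(\ref{ode}) gives
\[
\mu_j\big(C_j\omega_{\mu_j}-\Gamma_j\omega_{\mu_j}'\big)
\le\mu_jT_j\big(\mu_j\omega_{\mu_j}-\omega_{\mu_j}'\big)=\frac{C_j}{y}.
\]
Thus $J_j\le C_j\beta_j$, and $\eps\Pi'(s)\le0$.
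\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{beta}]
\emph{Reduction.} Both sides are continuous in $(a,c)$. After replacing
$(a_j,c_j)$ by $(1+j\delta)(a_j,c_j+\delta a_j)$, we may assume that the $a_j$
are strictly increasing and the $c_j$ positive. In (\ref{b2}) the $c_j$ are
then strictly increasing. In (\ref{b1}) we delete each look $j$ for which
$c_k\le c_j$ for some $k>j$. This does not change the left-hand side, because
the $j$th event is contained in the $k$th, and it does not increase the
right-hand side. So in both cases we may assume $0<c_1<\dots<c_K$. Take
$\eps=-1$ for (\ref{b1}) and $\eps=1$ for (\ref{b2}), so that $\eps c_j/a_j$ is
nondecreasing.

\emph{The interpolation.} Keep the $a_j$ fixed, and let $\lambda$ (hence also
$p$ and $q$) and the $c_j$ depend on $s\ge0$ according to
\begin{equation}
\lambda'=\lambda,\qquad c_j'=n_jp\,L(\mu_j),\qquad\text{where }
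n_j=a_j+c_j,\quad\mu_j=\frac{c_j}{n_jp}. \label{flow}
\end{equation}
The derivative $c_j'$ is the logarithmic mean of $c_j$ and $(a_j+c_j)p$. It is
positive and at most $a_j+c_j$, so the solution exists for all $s$. It
increases with $a_j$ and $c_j$, so the $c_j$ remain strictly increasing in $j$.
All the ratios $c_j/a_j$ solve one and the same differential equation, so their
order is preserved. Hence $\eps\mu_j$ is nondecreasing in $j$ for every $s$.

Omit the index $j$ for a moment. The divergence $d(c,np)+d(a,nq)$ has derivative
$\ln\mu$ with respect to $c$ and derivative $np-c$ with respect to
$\ln\lambda$. By (\ref{flow}) it does not depend on $s$, and by continuity
neither does $G_p(c,a)$. In particular $d(a,nq)$ is bounded, so $nq$ stays in a
compact subset of $(0,\infty)$. Then $np=\lambda nq\to\infty$ while
$c-np=nq-a$ is bounded, and $d(c,np)\le(c-np)^2/(np)\to0$. It follows that
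$G_\Gamma(nq,a)\to G_p(c,a)$, which means that $nq\to t$. Thus
$(c+1)/\lambda\to t$, and $\Gamma(c+1)/\lambda\to t$ in probability.

Use case (ii) with $C_j=c_j+1$, and let $\Pi(s)$ be the probability of no
crossing. Then $1-\Pi(0)$ is the left-hand side of the inequality to be proved,
and $1-\Pi(s)$ tends to its right-hand side. It suffices to prove that
$\eps\Pi'(s)\ge0$.

\emph{The derivative.} By Lemma~\ref{deriv},
\[
\eps\Pi'(s)=\sum_j\pi_j-\sum_jc_j'\beta_j .
\]
Take $w_j(y)=L(\mu_j)e^{-y}\omega_{\mu_j}(y)$. By Lemma~\ref{test},
$\bar w_j(0)=1$ and $\eps\bar w_j$ is nonincreasing in $j$. So
$\sum_j\pi_j\ge\sum_jJ_j$ by Lemma~\ref{scaling}, and it remains to show that
\begin{equation}
J_j\ge c_j'\beta_j .\label{last}
\end{equation}

Fix $j$, write $a,c,n,\mu$ without index, and put $\omega=L(\mu)\omega_\mu$. By
(\ref{Jform}) we have $J_j=\E[(c+1)U_j(g_j)-\Gamma_ju(g_j);D_j]$, where
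\[
u(x)=U_j(x)+U_j'(x)=\int_0^\infty e^{-(x+z)}\omega'(x+z)H_j(z)\dd z .
\]
The sum $Z=\Gamma_j+A(a)$ is Gamma distributed with shape $n+1$, and
$\Gamma_j=pZ-qg_j$. The event $D_j$ and the ratio $g_j/Z$ are determined by the
first $j$ increments of $\Gamma$ and $A$ divided by $Z$, so they are jointly
independent of $Z$. Integration by parts with respect to $Z$ therefore gives
\[
\E[Zu(g_j);D_j]=\E[(n+1)u(g_j)+g_ju'(g_j);D_j].
\]
To justify this step, note that $|\omega_\mu'(y)|\le1/y$ and
$|\omega_\mu''(y)|\le1/y^2$. Hence $u(x)=O(1+|\ln x|)$ and $xu'(x)$ is bounded,
so the terms are integrable and there are no boundary terms.

The derivative $u'$ is given by the same integral as $u$ with
$\omega''-\omega'$ in place of $\omega'$. We insert these formulas in $J_j$ and
return to the variable $y=g_j+z$. With $\kappa=\omega-p\omega'$ the result is
\begin{align*}
J_j&=\int_0^\infty e^{-y}\,\E\big[(c+1)\omega-p(n+1)\omega'
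-pg_j(\omega''-\omega')+qg_j\omega';\,B_j(y)\big]\dd y\\
&=\int_0^\infty e^{-y}\,\E\big[(c\,\omega-np\,\omega')
+(\kappa+g_j\kappa');\,B_j(y)\big]\dd y ,
\end{align*}
where all functions are evaluated at $y$. By (\ref{ode}) and (\ref{flow}) the
first parenthesis equals $npL(\mu)/y=c_j'/y$, and it contributes exactly
$c_j'\beta_j$. For the second parenthesis we write
\[
\kappa(y)=L(\mu)\int_0^\infty e^{-vy}k(v)\dd v,\qquad k(v)=\frac{1+pv}{\mu+v}.
\]
The function $k$ is positive, and it is decreasing because $p\mu=c/n<1$. Hence
$\kappa'<0$, while $y\kappa(y)=L(\mu)\int_0^\infty e^{-v}k(v/y)\dd v$ is
increasing. On $B_j(y)$ we have $g_j<y$, so
\[
\kappa+g_j\kappa'\ge\kappa+y\kappa'=(y\kappa)'\ge0 .
\]
This proves (\ref{last}) and the theorem.
\end{IEEEproof}

\section{The change of clock}

In Theorem~\ref{main} time is measured by failures in one inequality and by
successes in the other. To return to the sample size we need a lemma about
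Brownian motion. Its proof uses the classical idea of bounding the energy of a
hitting probability by its total mass.

\begin{lemma}\label{speed}
Let $(s_j)$ and $(t_j)$ be positive and strictly increasing, and let
$\Lambda\ge1$. If $\ln(t_{j+1}/t_j)\le\Lambda\ln(s_{j+1}/s_j)$ for all $j<K$,
then $\Psi(t;b)\le\Lambda\Psi(s;b)$ for every $b$.
\end{lemma}

\begin{IEEEproof}
The process $X(v)=e^{-v/2}W(e^v)$ is a stationary and reversible
Ornstein--Uhlenbeck process. Let $\langle\cdot,\cdot\rangle$ be the inner
product with respect to the standard Gaussian distribution, and let
$\mathcal{E}(f,h)=\frac12\langle f',h'\rangle$ be the Dirichlet form of $X$. We
regard $\alpha=P(\exists j:X(v_j)\ge b_j)$ as a function of the distances
$\delta_j=v_{j+1}-v_j>0$.

Let $f_v(x)$ and $h_v(x)$ be the conditional probabilities, given $X(v)=x$, of
a crossing at some look before $v$ and at some look after $v$, respectively.
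Both are nondecreasing in $x$. Between looks they evolve according to the
semigroup of $X$, in opposite directions, and
$1-\alpha=\langle1-f_v,1-h_v\rangle$. Hence
$\partial\alpha/\partial\delta_j=\mathcal{E}(f_v,h_v)\ge0$ for every
$v\in(v_j,v_{j+1})$, and
\[
\sum_{j<K}\delta_j\frac{\partial\alpha}{\partial\delta_j}
=\int_{v_1}^{v_K}\mathcal{E}(f_v,h_v)\dd v
\le\frac12\int_{v_1}^{v_K}\big(\mathcal{E}(f_v,f_v)+\mathcal{E}(h_v,h_v)\big)\dd v .
\]
Before the first look $f_v=0$. Between looks $\langle f_v,1\rangle$ is constant
and $\langle f_v,f_v\rangle$ has derivative $-2\mathcal{E}(f_v,f_v)$. At a look
$f_v$ jumps upwards within $[0,1]$, so the jump of $\langle f_v,f_v\rangle$ is
at most twice that of $\langle f_v,1\rangle$. The jumps of
$\langle f_v,1\rangle$ add up to $\alpha$. Therefore
$\int\mathcal{E}(f_v,f_v)\dd v\le\alpha$, and by time reversal the same holds
for $h_v$. We conclude that
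$\sum_j\delta_j\,\partial\alpha/\partial\delta_j\le\alpha$, so
$\alpha(\Lambda\delta)/\Lambda$ is nonincreasing in $\Lambda$. Since $\alpha$
is nondecreasing in each $\delta_j$, the lemma follows.
\end{IEEEproof}

The lemma gives an explicit factor for any given design with strictly
increasing counts. In the following case the factor depends on the first look
only.

\begin{corollary}\label{same}
In the setting of Theorem~\ref{main}, assume that $\ell_1>0$ and that
$m_j-n_jp$ is nonnegative and nondecreasing. Then
\[
\frac{\ell_1}{n_1q}\,P(\exists j:\ S_{n_j}\ge m_j+1)\ \le\ \Psi(n;b)\ \le\
\frac{m_1}{n_1p}\,P(\exists j:\ S_{n_j}>m_j-1).
\]
\end{corollary}

\begin{IEEEproof}
Join the points $(n_j,m_j)$ by line segments and put $\ell=n-m$. Along the
segments $m/n\le m_1/n_1$ and $\mathrm{d}m/\mathrm{d}n\ge p$. Hence
\[
\frac{\mathrm{d}\ln\ell}{\mathrm{d}\ln n}\le\frac{n_1q}{\ell_1},\qquad
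\frac{\mathrm{d}\ln n}{\mathrm{d}\ln m}\le\frac{m_1}{n_1p}.
\]
Both bounds are at least 1. Now combine Lemma~\ref{speed} with (\ref{binup})
and (\ref{binlow}).
\end{IEEEproof}

The two factors tend to 1 when $m_1/n_1\to p$. They do not depend on the number
of looks, and they bound a relative error, so they remain useful for very small
levels.

\section{Discussion}

The monotonicity condition on the boundary cannot be omitted. Take
$t=(s,2s)$ and $m=(0,s/2)$ in the first inequality of (\ref{poup}), with $s$ an
even integer. By the Chernoff bound the Poisson process avoids crossing with
probability at most $e^{-s-d(s/2,s)}\le e^{-1.15s}$. The Brownian thresholds
are $-2^{1/2}s$ and $-(6-4\ln2)^{1/2}s$, and they differ by less than $0.39s$.
So Brownian motion avoids crossing with probability at least
$\Phi(-(2s)^{1/2})\Phi(-0.39s^{1/2})$. For large $s$ this exceeds $e^{-1.1s}$,
and the inequality fails.

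Nor can both inequalities be stated with the sample size as clock. In
(\ref{poup}) take all $m_j=1$, and let the $t_j$ form a sufficiently fine grid
in $[T/2,T]$ with $T$ small. The Poisson process reaches the boundary with
probability less than $T$. All critical values are at most $z=G_{Po}(1,T/2)$,
so by (\ref{pickands}) the probability $\Psi(t;b)$ is at least of order $zT$.
As $z\to\infty$ for $T\to0$, the clock $m$ cannot be replaced by $t$. By
Poisson approximation it cannot be replaced by $n$ in (\ref{binlow}) either. We
do not know for which $p$ and which boundaries the clock $\ell$ in
(\ref{binup}) can be replaced by $n$. Theorem~\ref{poisson} shows that this is
possible in the Poisson limit.

All our inequalities concern one-sided boundaries. For a two-sided test the
bounds for the two sides can be added, but the sum counts twice the Brownian
paths that cross on both sides. The proof of Lemma~\ref{scaling} uses that a
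jump of the Gamma process moves all later gaps in the same direction, and a
sharp two-sided comparison seems to require a further idea.

\begin{thebibliography}{99}

\bibitem{Pocock} S.~J. Pocock, ``Group sequential methods in the design and
analysis of clinical trials,'' \emph{Biometrika}, vol.~64, pp.~191--199, 1977.

\bibitem{OBF} P.~C. O'Brien and T.~R. Fleming, ``A multiple testing procedure
for clinical trials,'' \emph{Biometrics}, vol.~35, pp.~549--556, 1979.

\bibitem{WT} S.~K. Wang and A.~A. Tsiatis, ``Approximately optimal
one-parameter boundaries for group sequential trials,'' \emph{Biometrics},
vol.~43, pp.~193--199, 1987.

\bibitem{Robbins} H.~Robbins, ``Statistical methods related to the law of the
iterated logarithm,'' \emph{Ann. Math. Statist.}, vol.~41, pp.~1397--1409, 1970.

\bibitem{JT} C.~Jennison and B.~W. Turnbull, \emph{Group Sequential Methods
with Applications to Clinical Trials}. Chapman \& Hall/CRC, 2000.

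\bibitem{Siegmund} D.~Siegmund, \emph{Sequential Analysis: Tests and Confidence
Intervals}. Springer, 1985.

\bibitem{Hu} I.~Hu, ``Repeated significance tests for exponential families,''
\emph{Ann. Statist.}, vol.~16, pp.~1643--1666, 1988.

\bibitem{MWS} C.~Mathis and I.~Waudby-Smith, ``Confidence horizons,''
arXiv:2608.03889, 2026.

\bibitem{KMT} J.~Koml\'os, P.~Major, and G.~Tusn\'ady, ``An approximation of
partial sums of independent RV's, and the sample DF. I,'' \emph{Z. Wahrsch.
Verw. Gebiete}, vol.~32, pp.~111--131, 1975.

\bibitem{AB} J.~Aronowitz and J.~Bartroff, ``Non-asymptotic bounds for
quasi-MLE, misspecified models, and dependence under group sequential
sampling,'' arXiv:2606.07499, 2026.

\bibitem{Kulldorff} M.~Kulldorff, R.~L. Davis, M.~Kolczak, E.~Lewis, T.~Lieu,
and R.~Platt, ``A maximized sequential probability ratio test for drug and
vaccine safety surveillance,'' \emph{Sequential Anal.}, vol.~30, pp.~58--78,
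2011.

\bibitem{Lorden} G.~Lorden, ``Open-ended tests for Koopman--Darmois families,''
\emph{Ann. Statist.}, vol.~1, pp.~633--643, 1973.

\bibitem{Garivier} A.~Garivier, ``Informational confidence bounds for
self-normalized averages and applications,'' in \emph{IEEE Information Theory
Workshop}, 2013.

\bibitem{Howard} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon,
``Time-uniform, nonparametric, nonasymptotic confidence sequences,''
\emph{Ann. Statist.}, vol.~49, pp.~1055--1080, 2021.

\bibitem{KK} E.~Kaufmann and W.~M. Koolen, ``Mixture martingales revisited with
applications to sequential tests and confidence intervals,'' \emph{J. Mach.
Learn. Res.}, vol.~22, 2021.

\bibitem{Shin} J.~Shin, A.~Ramdas, and A.~Rinaldo, ``Nonparametric
iterated-logarithm extensions of the sequential generalized likelihood ratio
test,'' arXiv:2010.08082, 2020.

\bibitem{Pickands} J.~Pickands III, ``Upcrossing probabilities for stationary
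Gaussian processes,'' \emph{Trans. Amer. Math. Soc.}, vol.~145, pp.~51--73,
1969.

\bibitem{HT} P.~Harremo\"es and G.~Tusn\'ady, ``Information divergence is more
$\chi^2$-distributed than the $\chi^2$-statistics,'' in \emph{IEEE
International Symposium on Information Theory}, 2012.

\bibitem{AD} D.~Alfers and H.~Dinges, ``A normal approximation for Beta and
Gamma tail probabilities,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~65,
pp.~399--420, 1984.

\bibitem{ZS} A.~M. Zubkov and A.~A. Serov, ``A complete proof of universal
inequalities for the distribution function of the binomial law,'' \emph{Theory
Probab. Appl.}, vol.~57, pp.~539--544, 2013.

\bibitem{H16} P.~Harremo\"es, ``Bounds on tail probabilities for negative
binomial distributions,'' \emph{Kybernetika}, vol.~52, pp.~943--966, 2016.

\bibitem{Slepian} D.~Slepian, ``The one-sided barrier problem for Gaussian
noise,'' \emph{Bell System Tech. J.}, vol.~41, pp.~463--501, 1962.

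\end{thebibliography}
\end{document}
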